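# Learning in Games with a Few Bits of Payoff Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits of payoff feedback are needed for fast multi-agent learning. Each player of a finite game has $n$ actions and is served by a sensor, which observes that player's payoff vector and can send $b$ bits per stage. We show that the smallest regret that the players can guarantee throughout $T$ stages is
$$1+\min\big\{\sqrt{T/b},\ \sqrt n/b\big\},$$
up to logarithmic factors and a factor linear in the number of players. Over long horizons, this means that (*i*) about $\sqrt n$ bits per stage, far less than one bit per action, are necessary and sufficient for polylogarithmic regret; and (*ii*) below this threshold the loss is gradual, and even one bit per stage gives regret $\tilde O(\sqrt n)$. The upper bound is attained in every general-sum game by an uncoupled regularized learning scheme. The lower bound holds in two-player zero-sum games, for arbitrary sensors. For horizons up to order $n/\log n$, it applies to every way of extracting a Nash equilibrium from the feedback: accuracy $\varepsilon$ costs $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\})$ bits, which can be polynomially more than is needed to write the answer down.

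## 1. Introduction

In many distributed systems, the device that measures payoffs is not the one that acts on them. A receiver may estimate the quality of every available channel, but it is the transmitter that allocates power, and only a few bits per time slot travel back to it. When there are many actions, this link may not carry even one bit per action. We study learning under such a constraint, with the following events at each stage:

1. Every player chooses a mixed strategy over its $n$ actions.
2. Each player's sensor observes the payoffs of these actions against the other players' strategies.
3. The sensor sends $b$ bits to its player, who receives no other information.

Lotidis, Mertikopoulos and Bambos [1] asked what quantization does to learning in games, and whether the damage is gradual or abrupt. They concluded that a well-chosen quantizer can save bandwidth without harming learning. We take up the quantitative form of their questions, for all finite games and all quantizers:

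1. How many bits per stage are needed to learn *as fast as with exact feedback*?
2. What is the *best possible performance* with fewer bits?

**Related work.** In [1], payoffs are rounded to a fixed grid. If the grid is finer than a game-dependent threshold, "follow the regularized leader" keeps its local rate of convergence to strict Nash equilibria. That result does not cover mixed equilibria or global behavior, and it does not address how many bits are necessary.

With exact payoff vectors, polylogarithmic regret is attainable in zero-sum games [2, 3]. Following [4], this was extended to general-sum games [5, 6, 7], where constant regret is now known [8, 9, 10]. These methods read $n$ real numbers per stage. For zero-sum games, a variant in [3] reads a constant number of payoffs per stage but loses a factor at least linear in $n$, and the method of [11] keeps logarithmic regret using $T$ sampled actions per stage.

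Compressed methods for variational inequalities and equilibrium seeking appear in [12, 13, 14], and encoders with memory are standard in control and quantized optimization [15, 16]. The communication lower bounds of [17, 18] for general protocols are of the order of the number of bits needed to name a solution. Quadratic bounds are known for exact solutions [19] and for specific binary oracles on general convex problems [20]. Without a limit on bits, an $\varepsilon$-equilibrium of a zero-sum game takes $\tilde\Theta(\varepsilon^{-2/3})$ deterministic matrix-vector queries [21, 22]. We know of no earlier characterization of regret in games in terms of the bit rate.

**Our contributions.** Let
$$\rho(n,b,T)=1+\min\big\{\sqrt{T/b},\ \sqrt n/b\big\}.$$
First, we construct a $b$-bit scheme under which every player of every $N$-player game has regret $\tilde O(N\rho)$ (Theorem 1). With $\sqrt n$ bits per stage, play therefore approaches the set of coarse correlated equilibria at rate $\tilde O(N/T)$.

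Second, we prove that no scheme can solve zero-sum games to accuracy better than $\tilde\Omega(\min\{1/\sqrt{bT},\sqrt n/(bT)\})$ when $b\le n$ and $T\lesssim n/\log n$ (Theorem 2). An $\varepsilon$-equilibrium can be described with $O(n\log(1/\varepsilon))$ bits, so counting solutions cannot give this bound when $bT\gg n$. Together, the two theorems determine the minimax regret for all $n$, $b$ and $T$ (Corollary 1). They also give the optimal last-iterate rate in zero-sum games below the threshold, on the same range of horizons as Theorem 2 (Corollary 2).

The upper bound borrows three ideas. It uses optimism and the lifting that makes regret nonnegative from [3, 4, 6, 7]. It pulls the iterates towards their past as in variance reduction [23, 24, 25], where the same balance produces a factor $\sqrt n$ in the running time. It also transmits samples by rejection sampling from shared randomness [26]. The new point is that a single quantity, the Hellinger distance to past play, controls both the cost of a sample and the stability of the learner. The lower bound uses the familiar fact that the unexplored block of a Gaussian matrix remains Gaussian (see, e.g., [27]), together with a new estimate of the progress that each bit can buy.

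We work with mixed payoff vectors, as in the examples of [1] and in [2]–[10], rather than with the noisy bandit feedback of the main theorem of [1]. Our sensors have memory, and each shares a random seed with its own player.

## 2. Background and motivation

### 2.1. Games in normal form

There are $N\ge2$ players, each with $n\geq2$ actions (smaller action sets can be padded with duplicates). Mixed strategies lie in the simplex $\Delta\subset\mathbb R^n$. Payoffs $u_i$ take values in $[-1,1]$ and are extended multilinearly. The *payoff vector* of player $i$ is $v_i(x)=(u_i(a;x_{-i}))_{a\le n}$, so
$$\|v_i(x)-v_i(x')\|_\infty\le\sum_{j\ne i}\|x_j-x'_j\|_1. \tag{1}$$
If the profile $\hat X_t$ is played at stage $t$ and $V_{i,t}=v_i(\hat X_t)$, we write
$$\mathrm{Reg}_i(\tau)=\max_a\sum_{t\le\tau}\langle V_{i,t},e_a-\hat X_{i,t}\rangle,\qquad \mathrm{Reg}(T)=\max_i\max_{\tau\le T}\mathrm{Reg}_i(\tau).$$
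The average of the product distributions played in the first $T$ stages is a $\mathrm{Reg}(T)/T$-coarse correlated equilibrium. In a two-player zero-sum game, we measure accuracy by
$$\mathrm{Gap}(x)=\max_{x_1'}u_1(x_1',x_2)-\min_{x_2'}u_1(x_1,x_2').$$
The time average of play has gap $(\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T))/T$.

We write $|\cdot|$ for the Euclidean norm and $H(x,w)=|\sqrt x-\sqrt w|$ for the Hellinger distance. On $\Delta$, the function $H^2$ is convex in each argument and
$$H^2(x,w)\le\|x-w\|_1\le2H(x,w). \tag{2}$$
The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(nNT)$.

### 2.2. Quantization: definitions and two baselines

**Definition 1.** A *$b$-bit scheme* gives each player and its sensor a common random seed, independent of the game. At stage $t$, the strategy $\hat X_{i,t}$ is a function of this seed and the messages that player $i$ has received. The sensor then sends a message in $\{0,1\}^b$, which is a function of the seed and of $V_{i,1},\dots,V_{i,t}$. These functions are measurable and may depend on $N,n,b,T$, but not on the game.

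Two simple schemes suggest that fast learning should need about $\min\{n,T\}$ bits per stage.

**Example 1 (Rounding to a grid).** Suppose that the sensor rounds each payoff to the nearest multiple of $\ell\le1$. If one action pays $\ell/3$ and all others pay $0$, every reading is zero. For some choice of the good action, the expected regret is then at least $\ell T/6$. Bounded regret thus requires $\ell=O(1/T)$, and sending the rounded vector takes order $n\log T$ bits.

**Example 2 (Sending samples).** The sensor may instead compute a strategy and send $m\approx b/\log n$ samples from it. If the player uses their empirical distribution, the other players' payoff vectors fluctuate by about $m^{-1/2}$. The usual analysis of optimistic learning then gives a regret term of order $\sqrt{T/m}$, which is bounded only if $m$ is of order $T$.

The second scheme is wasteful when the player already knows a strategy close to the one being sampled. We will exploit this.

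## 3. The learning model

In our scheme, the sensor aggregates payoffs into a score vector and computes a regularized leader $X_t$. The player follows a quantized version $\hat X_t$ of it. All players use the same rule with independent seeds, so we omit the player index.

Fix $\delta\in(0,1/2]$ and put $\Lambda=\log(nNT/\delta)>2$. The parameters are
$$k=\min\Big\{n,\max\Big\{1,\Big\lfloor \frac b{C_0\Lambda^2}\Big\rfloor\Big\}\Big\},\quad K=\min\{T,\lceil n/k\rceil\},\quad \kappa=N+\frac{\Lambda K}k,\quad \eta=\frac{c_0}{\sqrt{N\kappa}},$$
where the absolute constants $C_0$ and $c_0$ are fixed in Section 4. One iteration will use at most $C_0k\Lambda^2$ bits. If $b\ge C_0\Lambda^2$, an iteration lasts one stage. Otherwise, all players hold their strategies for $\lceil C_0\Lambda^2/b\rceil$ stages while the message is sent.

### 3.1. The choice map

Let $\theta=1/\Lambda$ and $\mathcal Z=\{z\in\mathbb R^n_{\ge0}:0<\|z\|_1\le1\}$, and define
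$$h(z)=-\frac1\theta\log\sum_az_a^{1-\theta},\qquad Q(y)=\arg\max_{z\in\mathcal Z}\{\langle y,z\rangle-h(z)\}.$$
The regularizer $h$ is strictly convex, tends to $+\infty$ at the origin, and has infinite slope where a coordinate vanishes. Hence $Q(y)$ is well defined and has positive coordinates.

Set $L=3K$, $\omega_l=L^{-2}$ for $2\le l\le L$, and $\omega_1=1-(L-1)/L^2$. Then
$$\sum_l\omega_l=1,\qquad\omega_1\ge3/4,\qquad\omega_l\ge L^{-2},\qquad\sum_ll\,\omega_l\le2. \tag{3}$$
For $t\le0$, let $g_t=0$ and $Z_t=X_t=z_0:=\mathbf 1/n$. For $t\ge1$, the sensor computes
$$\begin{aligned}Y_t&=\sum_{l=1}^L\omega_l\nabla h(Z_{t-l})+\eta\,(2g_{t-1}-g_{t-2}),& Z_t&=Q(Y_t),\\ X_t&=Z_t/\|Z_t\|_1,& g_t&=V_t-\langle V_t,X_t\rangle\mathbf 1.\end{aligned} \tag{4}$$
Note that $\|g_t\|_\infty\le2$ and $\langle g_t,Z_t\rangle=0$.

### 3.2. The feedback process

**The reference strategy.** Split the iterations into consecutive epochs of length $K$. In the first two epochs, the reference $W_t$ is uniform. In any later epoch, let $\bar X$ be the average of the $X_\tau$ over the epoch before the previous one, and let $W_t$ be the probability vector proportional to $(\lceil nT\bar X_a\rceil)_a$. Then $\|W_t-\bar X\|_1\le2/T$. These $n$ integers are sent during the intervening epoch, at most $k$ per iteration. This is possible because $kK\ge n$ whenever there is more than one epoch.

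**The block quantizer.** Let $\delta_0=\delta/(6nNT)$. Suppose that both parties know $w\in\Delta$ and an integer $s$, while only the sensor knows $x\in\Delta$. The following procedure gives the player a block of $s$ actions. If $s=1$, the sensor draws an action from $x$ and names it. Otherwise, let $E=\{a:x_a>4w_a\}$ and $\nu=x(\cdot\mid E^c)$.

1. The sensor marks each of the $s$ positions independently with probability $x(E)$. It fills the marked positions with independent draws from $x(\cdot\mid E)$, and sends these positions and values.
2. For the remaining $s'$ positions, the shared seed generates $\lceil(6/\delta_0)\log(1/\delta_0)\rceil$ independent candidates from $w^{\otimes s'}$. Let $\Phi=d\nu^{\otimes s'}/dw^{\otimes s'}$. The sensor accepts each candidate independently with probability $(\delta_0\Phi/3)\mathbb 1\{\Phi\le3/\delta_0\}$, and sends the index of the first accepted one.

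If more than $\log_2(2/\delta_0)$ positions are marked, or no candidate is accepted, the sensor sends a failure symbol and the player uses a default block. Each call uses a fresh part of the seed.

**Algorithm 1.** At iteration $t$:

1. The sensor computes $X_t$ from (4) and sets
$$s_t=\max\big\{1,\min\{T,\lfloor1/(32H^2(X_t,W_t))\rfloor\}\big\}.$$
2. It sends $s_t$ and runs the block quantizer $k$ times with $(x,w,s)=(X_t,W_t,s_t)$.
3. The player plays the empirical distribution $\hat X_t$ of the resulting $m_t=ks_t$ actions.
4. The sensor observes $V_t$ and sends the next coordinates of the upcoming reference, if any.

The bits of step 2 belong to the message that ends iteration $t-1$. None are needed for $t=1$: since $X_1=W_1$ is uniform, the player draws its own samples.

## 4. Analysis and results

The threshold $\sqrt n$ comes from the following balance. The quantizer creates payoff noise of variance about $H^2(X_t,W_t)/k$. The pull towards past iterates in (4) improves the regret bound by about $H^2(X_t,W_t)/K$. With a constant step size, the improvement absorbs the noise once $k\gtrsim K\approx n/k$.

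### 4.1. The upper bound

We start with the accuracy of the quantizer.

**Lemma 1.** *Suppose that $s=1$ or $sH^2(x,w)\le1/32$. Then the block quantizer uses at most $C\log(1/\delta_0)\log(ns)$ bits, and its output is within total variation distance $3\delta_0$ of $x^{\otimes s}$.*

*Proof.* The bit count and the case $s=1$ are immediate. Write $H=H(x,w)$. On $E$ we have $(\sqrt{x_a}-\sqrt{w_a})^2\ge x_a/4$, so $x(E)\le4H^2\le1/(8s)$. The number $J$ of marked positions thus satisfies $\mathbb E\,2^J\le e^{1/8}\le2$, and it exceeds $\log_2(2/\delta_0)$ with probability at most $\delta_0$.

Off $E$ we have $(x_a-w_a)^2\le9w_a(\sqrt{x_a}-\sqrt{w_a})^2$. Omitting the terms with $w_a=x_a=0$, and using $w(E)\le x(E)$, we get
$$\sum_{a\notin E}\frac{x_a^2}{w_a}\le9H^2+2x(E^c)-w(E^c)\le1+9H^2.$$
The mean of $\Phi$ under $\nu^{\otimes s'}$ is therefore at most
$$(1+9H^2)^s(1-x(E))^{-2s}\le e^{9/32+1/2}<3.$$
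Hence $\{\Phi\le3/\delta_0\}$ has $\nu^{\otimes s'}$-probability at least $1-\delta_0$, and an accepted candidate has law $\nu^{\otimes s'}$ conditioned on this event. Each candidate is accepted with probability at least $\delta_0/6$, so all are rejected with probability at most $\delta_0$. Exact draws from $\nu$ in the unmarked positions would give the law $x^{\otimes s}$, and adding the three errors proves the lemma. ∎

Next, we compare the Hellinger distance with the Bregman divergence $D(z',z)=h(z')-h(z)-\langle\nabla h(z),z'-z\rangle$.

**Lemma 2.** *Let $z,z'\in\mathcal Z$ with $z>0$, and let $x,x'$ be their normalizations. Then*
$$\|z'-z\|_1^2\le11D(z',z),\qquad H^2(x',x)\le11D(z',z).$$
*Moreover, $D(e_a,z_0)\le\Lambda$ for every $a$, and $D(z_0/T,z_0)\le\Lambda^2$.*

*Proof.* Put $r_a=z'_a/z_a$ and $\pi_a=x_a^{1-\theta}/\sum_{a'}x_{a'}^{1-\theta}$. Then $\pi_a\ge x_a/n^\theta\ge x_a/e$. A direct calculation gives
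$$\theta D(z',z)=-\log\sum_a\pi_ar_a^{1-\theta}+(1-\theta)\sum_a\pi_a(r_a-1).$$
We use $-\log y\ge1-y$, followed by the weighted AM-GM inequality $r^{1-\theta}\le(1-2\theta)r+2\theta\sqrt r$. This yields
$$D(z',z)\ge\sum_a\pi_a(\sqrt{r_a}-1)^2\ge\frac{|\sqrt{z'}-\sqrt z|^2}{e\,\|z\|_1}.$$
By Cauchy-Schwarz, $\|z'-z\|_1\le2|\sqrt{z'}-\sqrt z|$. Since $\sqrt x=\sqrt z/|\sqrt z|$, the triangle inequality gives $H(x',x)\le2|\sqrt{z'}-\sqrt z|/\|z\|_1^{1/2}$. The first two bounds follow from $\|z\|_1\le1$ and $4e<11$. Finally, $D(e_a,z_0)=\log n$ and $D(z_0/T,z_0)=(\Lambda-1)(\log T-1+1/T)$. ∎

Define the *movement* at iteration $t$ by $\mu_t=\sum_l\omega_lD(Z_t,Z_{t-l})$. The next inequality holds for any sequence of payoff vectors in $[-1,1]^n$.

**Lemma 3.** *For all $z\in\mathcal Z$ and $\tau\le T$,*
$$\sum_{t\le\tau}\langle g_t,z\rangle\le\frac{2D(z,z_0)}\eta+8+8\eta\sum_{t\le\tau}\|g_t-g_{t-1}\|_\infty^2-\frac1{2\eta}\sum_{t\le\tau}\mu_t.$$

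*Proof.* The optimality condition $\langle Y_t-\nabla h(Z_t),z-Z_t\rangle\le0$ and the three-point identity give
$$\eta\langle2g_{t-1}-g_{t-2},z-Z_t\rangle\le\sum_l\omega_lD(z,Z_{t-l})-D(z,Z_t)-\mu_t.$$
For each $l$, we have $\sum_{t\le\tau}[D(z,Z_{t-l})-D(z,Z_t)]\le lD(z,z_0)$. By (3), the right-hand sides therefore sum to at most $2D(z,z_0)-\sum_{t\le\tau}\mu_t$.

Put $f_t=g_t-g_{t-1}$, so that $2g_{t-1}-g_{t-2}=g_t-f_t+f_{t-1}$. Since $f_0=0$ and $\langle g_t,Z_t\rangle=0$, the left-hand sides sum to $\eta$ times
$$\sum_{t\le\tau}\langle g_t,z\rangle-\langle f_\tau,z-Z_\tau\rangle-\sum_{t<\tau}\langle f_t,Z_{t+1}-Z_t\rangle.$$
Here $\langle f_\tau,z-Z_\tau\rangle\le8$. Lemma 2 and (3) give $\|Z_{t+1}-Z_t\|_1\le4\sqrt{\mu_{t+1}}$, so
$$\langle f_t,Z_{t+1}-Z_t\rangle\le8\eta\|f_t\|_\infty^2+\mu_{t+1}/(2\eta).$$
Combining these estimates proves the lemma. ∎

We can now prove the first main result.

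**Theorem 1.** *For all $N,n\ge2$, $b,T\ge1$ and $\delta\in(0,1/2]$, Algorithm 1 is a $b$-bit scheme. In every game, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le CN\log^5\Big(\frac{nNT}\delta\Big)\Big(1+\min\Big\{\sqrt{\frac Tb},\frac{\sqrt n}b\Big\}\Big).$$

*Proof.* Until the last step, we count iterations as stages.

**Bit count and reduction to exact samples.** By Lemma 1, a block costs $O(\Lambda^2)$ bits. The integer $s_t$ and each reference coordinate cost $O(\Lambda)$ bits. An iteration thus uses at most $C_0k\Lambda^2$ bits for an absolute constant $C_0$.

There are at most $nNT$ calls to the quantizer, and each satisfies the hypothesis of Lemma 1. Except with probability $\delta/2$, we can therefore couple the process with one in which every block consists of exact independent samples. We analyze that process. Given the samples of earlier stages, $X_{j,t}$ and $m_{j,t}$ are fixed, and all samples of stage $t$ are independent.

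**The number of samples.** Let
$$M=\sum_{j}\sum_{t\le T}\mu_{j,t},\qquad S=\sum_j\sum_{t\le T}\frac1{m_{j,t}}.$$
The reference $W_t$ is within $2/T$ in $\ell_1$ of an average of $K$ iterates $X_{t-l}$ with distinct $l\in\{1,\dots,L\}$. This also holds in the first two epochs, by our convention for $t\le0$. By (2), convexity, Lemma 2 and (3),
$$H^2(X_t,W_t)\le\frac2K\sum_{l=1}^LH^2(X_t,X_{t-l})+\frac4T\le198K\mu_t+\frac4T.$$
The choice of $s_t$ gives $1/s_t\le64H^2(X_t,W_t)+1/T$. Hence, on every sample path,
$$S\le C(KM+N)/k. \tag{5}$$

**The sampling noise.** Let $\xi_{i,t}=V_{i,t}-v_i(X_t)$. Its conditional mean is zero, by independence and multilinearity. Changing one sample of player $j$ changes each coordinate by at most $2/m_{j,t}$. With $\sigma_t^2=\sum_j1/m_{j,t}$, McDiarmid's inequality shows that a given coordinate exceeds $y$ in absolute value with conditional probability at most $2e^{-y^2/(2\sigma_t^2)}$. Take $y^2=4\Lambda\sigma_t^2$ and a union bound. Except with probability $2nNTe^{-2\Lambda}\le\delta/4$,
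$$\sum_{t\le T}\|\xi_{i,t}\|_\infty^2\le4\Lambda S\quad\text{for all }i. \tag{6}$$

Next, let $\zeta_{i,t}=\langle V_{i,t},X_{i,t}-\hat X_{i,t}\rangle$. Given the past and the other players' samples at stage $t$, Hoeffding's lemma bounds the mean of $e^{\eta\zeta_{i,t}}$ by $e^{\eta^2/(2m_{i,t})}$. Apply the maximal inequality for nonnegative supermartingales. Except with probability $Ne^{-2\Lambda}\le\delta/4$,
$$\sum_{t\le\tau}\zeta_{i,t}\le\frac{\eta S}2+\frac{2\Lambda}\eta\quad\text{for all }i\text{ and }\tau\le T. \tag{7}$$
From now on, we assume (6) and (7).

**The total movement.** For $t\ge2$, the definition of $g_t$ and (1) give
$$\|g_{i,t}-g_{i,t-1}\|_\infty\le2\sum_j\|X_{j,t}-X_{j,t-1}\|_1+2\|\xi_{i,t}\|_\infty+2\|\xi_{i,t-1}\|_\infty.$$
By (2), (3) and Lemma 2, $\|X_{j,t}-X_{j,t-1}\|_1^2\le C\mu_{j,t}$. Together with (5) and (6), this shows that
$$\sum_{t\le T}\|g_{i,t}-g_{i,t-1}\|_\infty^2\le C(1+NM+\Lambda S)\le C_1\kappa(M+N), \tag{8}$$
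where $C_1$ does not depend on $c_0$.

Apply Lemma 3 with $\tau=T$ and $z=z_0/T$, for which its left-hand side is at least $-2$. Multiplying by $2\eta$ and summing over the players, we obtain
$$M\le4N\Lambda^2+20N\eta+16C_1c_0^2(M+N).$$
Fix $c_0\le1$ with $16C_1c_0^2\le1/2$. Then $M\le CN\Lambda^2$.

**Individual regret.** Both $S$ and the right-hand side of (8) are now at most $CN\kappa\Lambda^2\le C\Lambda^2/\eta^2$. We also have
$$\mathrm{Reg}_i(\tau)=\max_a\sum_{t\le\tau}\langle g_{i,t},e_a\rangle+\sum_{t\le\tau}\zeta_{i,t}.$$
Lemma 3 with $z=e_a$, combined with (7), gives
$$\mathrm{Reg}(T)\le C\Lambda^2/\eta\le CN\Lambda^{5/2}\big(1+\sqrt{K/k}\big). \tag{9}$$

Suppose first that $b\ge C_0\Lambda^2$. Then either $k=n$ and $K=1$, or $k\ge b/(2C_0\Lambda^2)$. Since $K/k\le\min\{T/k,\,1+n/k^2\}$, both cases give $\sqrt{K/k}\le C\Lambda^2\rho$, as required.

If $b<C_0\Lambda^2$, then $k=1$ and each iteration lasts $q\le2C_0\Lambda^2/b$ stages. The regret is at most $q$ times the bound (9), plus $2q$ for an unfinished iteration. This is at most $CN\Lambda^{9/2}\sqrt{\min\{T,n\}}/b\le CN\Lambda^{9/2}\rho$. ∎

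### 4.2. The lower bound

In our hard games, an approximate equilibrium reveals a vector correlated with a particular element of the kernel of a random matrix. Let $G\in\mathbb R^{(d-r)\times d}$ have independent standard Gaussian entries, where $2\le r\le d/2$. Let $P$ be the orthogonal projection onto $\ker G$, and set
$$\alpha=r/d,\qquad z^*=Pe_1/|Pe_1|.$$
We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$.

For fixed subspaces $\mathcal U\subset\mathbb R^{d-r}$ and $\mathcal V\subset\mathbb R^d$, let $\mathbb E_{\mathcal U,\mathcal V}$ denote expectation given $P_{\mathcal U}G$ and $GP_{\mathcal V}$. We always use the version obtained by resampling the independent block $P_{\mathcal U^\perp}GP_{\mathcal V^\perp}$. The next lemma says that every unexplored direction has a small expected projection on the kernel, whatever has been observed.

**Lemma 4.** *If $\dim\mathcal U+\dim\mathcal V\le d/2$, then almost surely $q^\top\mathbb E_{\mathcal U,\mathcal V}[P]\,q\le4\alpha$ for all unit vectors $q\in\mathcal V^\perp$.*

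*Proof.* Conditionally, $G=G_0+P_{\mathcal U^\perp}G'P_{\mathcal V^\perp}$, with $G_0$ fixed and $G'$ standard Gaussian. For almost every $G_0$, the matrix $G$ has full row rank almost surely. Fix such a $G_0$ and a unit vector $q\in\mathcal V^\perp$.

Since $G_0$ maps $\mathcal V^\perp$ into $\mathcal U$, the space $\mathcal S=\mathcal V^\perp\cap q^\perp\cap\ker G_0$ has dimension at least $d/2-1$. Choose an orthonormal basis of $\mathbb R^d$ that contains $q$ and bases of $\mathcal V$ and $\mathcal S$. In this basis, the columns of $G$ are independent. The column of $q$ is $G_0q+\xi$, with $\xi$ standard Gaussian on $\mathcal U^\perp$, and the columns belonging to $\mathcal S$ are distributed as $\xi$.

Let $G_-$ collect all columns other than that of $q$. The number $q^\top Pq$ is the largest squared correlation between $q$ and a kernel vector, so
$$q^\top Pq=\big(1+\min\{|y|^2:G_-y=Gq\}\big)^{-1},$$
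where $\min\emptyset=\infty$. For fixed $G_-$, this function of $Gq$ has symmetric convex superlevel sets. Anderson's inequality [28] states that a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates. Replacing the column $G_0q+\xi$ by $\xi$ can therefore only increase the mean of $q^\top Pq$.

After this replacement, the kernel has dimension at most $r+1$, and the column of $q$ is exchangeable with those of $\mathcal S$. The mean is then at most $(r+1)/(d/2)\le4\alpha$. ∎

Lemma 4 allows progress of order $\alpha$ in each stage. We now show that such progress costs order $d$ bits, apart from a term of order $1/d$ per stage.

**Lemma 5.** *Consider a deterministic procedure with $T$ stages, where $2T+1\le d/2$. At stage $t$, it selects $z_t\in\mathbb R^d$ and $p_t\in\mathbb R^{d-r}$ as functions of the earlier messages. It then emits a message that depends on $(Gz_\tau,G^\top p_\tau)_{\tau\le t}$. Suppose that the messages have fixed lengths adding up to $B$ bits, and that the output $z_{T+1}$ is a function of the messages with $|z_{T+1}|\le1$. Then*
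$$\mathbb E\langle z_{T+1},z^*\rangle^2\le\alpha+\frac{4(T+1)}d+\frac{32\alpha B}d.$$

*Proof.* Each string $\pi\in\{0,1\}^B$ determines all queries and the output. Apply Gram-Schmidt to them in order, inserting a default new direction whenever a vector is linearly dependent on its predecessors. This gives orthonormal vectors $q_0=e_1,q_1,\dots,q_{T+1}$ with
$$z_1,\dots,z_t\in\mathcal V_t:=\mathrm{span}(q_0,\dots,q_t).$$
Let $\mathcal U_t=\mathrm{span}(p_1,\dots,p_t)$. The objects $\mathcal U_t$, $\mathcal V_t$ and $q_{t+1}$ depend only on the first $t$ messages in $\pi$. For fixed $\pi$ and $0\le t\le T$, define
$$\Sigma_t=P_{\mathcal V_t^\perp}\,\mathbb E_{\mathcal U_t,\mathcal V_t}[z^*z^{*\top}]\,P_{\mathcal V_t^\perp},\qquad R_t^\pi=q_{t+1}^\top\Sigma_tq_{t+1}.$$
We have $\operatorname{tr}\Sigma_t\le1$. Since $z^*z^{*\top}\preceq P$, Lemma 4 gives $0\preceq\Sigma_t\preceq4\alpha I$ almost surely.

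**A fixed string.** Let $O$ be a uniformly random orthogonal map that fixes $\mathcal V_t$ pointwise and is independent of $G$. Then $GO$ has the law of $G$, and $z^*(GO)=O^\top z^*(G)$. The resampling formula gives $\Sigma_\tau(GO)=O^\top\Sigma_\tau(G)O$ for $\tau\le t$. Replacing $G$ by $GO$ thus leaves $R_0^\pi,\dots,R_{t-1}^\pi$ unchanged. It turns $R_t^\pi$ into $y^\top\Sigma_ty$, where $y=Oq_{t+1}$ is independent of $G$ and uniform on the unit sphere of $\mathcal V_t^\perp$.

Let $d'=\dim\mathcal V_t^\perp\ge d/2$, let $\xi$ be standard Gaussian on $\mathcal V_t^\perp$, and put $\lambda=d/(32\alpha)$. Jensen's inequality, applied to $|\xi|^2$, gives
$$\mathbb E_y\,e^{\lambda y^\top\Sigma_ty}\le\mathbb E_\xi\,e^{\lambda\xi^\top\Sigma_t\xi/d'}=\det(I-2\lambda\Sigma_t/d')^{-1/2}\le e^{2\lambda\operatorname{tr}\Sigma_t/d'}\le e^{4\lambda/d}.$$
Here we used $2\lambda\Sigma_t/d'\preceq I/2$. By induction on $t$, we get $\mathbb E\exp(\lambda\sum_{t=0}^TR_t^\pi)\le e^{4\lambda(T+1)/d}$. Summing over the $2^B$ strings and applying Jensen's inequality again,
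$$\mathbb E\max_\pi\sum_{t=0}^TR_t^\pi\le\frac{4(T+1)}d+\frac{32\alpha B}d. \tag{10}$$

**The realized string.** Let $\Pi$ be the string that is actually produced. The event that its first $t$ messages agree with those of a fixed $\pi$ is determined by $P_{\mathcal U_t}G$ and $GP_{\mathcal V_t}$, for the subspaces associated with $\pi$. The variables $\langle q_{t+1},z^*\rangle^2$ and $R_t^\pi$ therefore have the same integral over this event. Summing over prefixes gives $\mathbb E\langle q^\Pi_{t+1},z^*\rangle^2=\mathbb ER_t^\Pi$.

Finally, $\mathbb E\langle e_1,z^*\rangle^2=\mathbb E|Pe_1|^2=\alpha$. Since $z_{T+1}\in\mathcal V^\Pi_{T+1}$,
$$\mathbb E\langle z_{T+1},z^*\rangle^2\le\alpha+\mathbb E\sum_{t=0}^TR_t^\Pi,$$
and (10) completes the proof. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le b\le n$ and $1\le T\le cn/\log n$. Consider any two-player $b$-bit scheme, and any profile $\bar x$ computed from the seeds and the messages of the first $T$ stages. Then there is an $n\times n$ zero-sum game in which*
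$$\mathbb E\,\mathrm{Gap}(\bar x)\ge\frac c{\log^2n}\min\Big\{\frac1{\sqrt{bT}},\frac{\sqrt n}{bT}\Big\}.$$
*This remains true if each sensor sees both payoff vectors and each player receives both messages.*

*Proof.* **Parameters.** Put $B=2bT$, $\beta=4\sqrt{\log n}$ and $\gamma=10^{-6}/\log n$. Let $d$ be the largest power of two not exceeding $\min\{n/4,1000B/\gamma\}$, and set
$$r=\big\lfloor\gamma\min\{d,d^2/B\}\big\rfloor,\qquad\alpha=r/d,\qquad\varepsilon=\frac\alpha{64\beta\sqrt d}.$$
Either $d>500B/\gamma$ or $d>n/8$. In the second case, we use $1\le T\le cn/\log n$ and $B\le2cn^2/\log n$. For $c\le10^{-12}$, both cases give
$$r\ge1000,\qquad T\le\gamma d,\qquad\alpha\le\gamma,\qquad\alpha B/d\le\gamma. \tag{11}$$
If $d\ge B$, then $\alpha/\sqrt d\ge\gamma/(2\sqrt d)\ge\gamma^{3/2}/(64\sqrt B)$. If $d<B$, then $d>n/8$ and $\alpha/\sqrt d\ge\gamma\sqrt n/(6B)$. After decreasing $c$ if necessary, it thus suffices to find a game with $\mathbb E\,\mathrm{Gap}(\bar x)\ge\varepsilon/2$.

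**The game.** Let $F\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so that $|Fz|=\sqrt d\,|z|$. The actions of player 2, the minimizer, are the vectors $\pm e_j\in\mathbb R^d$. The barycenters $z$ of its mixed strategies fill the unit $\ell_1$ ball. The actions of player 1 are the affine functions
$$\pm(Gz)_j\quad(j\le d-r),\qquad\pm(Fz)_j-\frac\beta{\sqrt d}\quad(j\le d),\qquad\frac12\sqrt{\frac\alpha d}-\langle e_1,z\rangle. \tag{12}$$
Player 1 receives the value of its function at the action of player 2, divided by $\beta$. Each player has at most $4d\le n$ actions, and we pad with duplicates. We will use the following claim, which is proved at the end of this section.

**Claim 1.** *With probability at least $3/4$, all of the following hold, where $G^+$ is the pseudoinverse:*
$$\max_{j,l}|G_{jl}|\le\beta,\qquad\frac\alpha2\le|Pe_1|^2\le2\alpha,\qquad\|Fz^*\|_\infty\le\beta,\qquad|(G^+)^\top e_1|^2\le\frac{100}r.$$

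Call this event $\mathcal E$. On $\mathcal E$, all payoffs lie in $[-1,1]$. To define the run outside $\mathcal E$, let a sensor send the zero string once it has seen a payoff outside this range.

**Approximate equilibria reveal $z^*$.** On $\mathcal E$, the vector $z^*/\sqrt d$ lies in the unit $\ell_1$ ball and makes all functions in (12) nonpositive. Suppose that $\mathrm{Gap}(\bar x)\le\varepsilon$, and let $z$ be the barycenter of $\bar x_2$. Then all functions in (12) are at most $\beta\varepsilon$ at $z$. The vector $y=\sqrt d\,z$ therefore satisfies
$$|Gy|\le\frac{\alpha\sqrt d}{64},\qquad|y|\le\|Fy\|_\infty\le2\beta,\qquad\langle e_1,y\rangle\ge\frac{\sqrt\alpha}2-\frac\alpha{64}.$$
Since $P=I-G^+G$ is symmetric,
$$\langle y,Pe_1\rangle=\langle y,e_1\rangle-\langle Gy,(G^+)^\top e_1\rangle\ge\sqrt\alpha\Big(\frac12-\frac1{64}-\frac{10}{64}\Big)\ge\frac{\sqrt\alpha}4.$$
Dividing by $|Pe_1|\,|y|\le2\beta\sqrt{2\alpha}$, we obtain
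$$\langle z/|z|,z^*\rangle\ge1/(12\beta). \tag{13}$$

**The feedback does not reveal $z^*$.** Fix the seeds. At stage $t$, let $z_t$ be the barycenter of player 2's strategy. Let the $j$-th entry of $p_t$ be the probability that player 1 assigns to $+(Gz)_j$, minus the probability that it assigns to $-(Gz)_j$. Both payoff vectors are determined by the current strategies, $Gz_t$ and $G^\top p_t$.

Lemma 5 therefore applies, with output $z/|z|$ (or $0$ if $z=0$). By (11), its bound is at most $41\gamma$. By Markov's inequality, (13) has probability at most $144\beta^2\cdot41\gamma<1/4$.

It follows that, with probability at least $1/2$ over $G$ and the seeds, $\mathcal E$ holds and $\mathrm{Gap}(\bar x)>\varepsilon$. The event $\mathcal E$ depends only on $G$. Hence some $G\in\mathcal E$ gives a game with $\mathbb E\,\mathrm{Gap}(\bar x)\ge\varepsilon/2$. ∎

### 4.3. Consequences

Let $\mathcal R(N,n,b,T)$ be the infimum, over all $b$-bit schemes, of the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over all games.

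**Corollary 1.** *For all $N,n\ge2$ and $b,T\ge1$,*
$$\frac c{\log^3n}\,\rho(n,b,T)\le\mathcal R(N,n,b,T)\le CN\log^5(nNT)\,\rho(n,b,T).$$

*Proof.* For the upper bound, apply Theorem 1 with $\delta=1/(2T)$ and use $\mathrm{Reg}(T)\le2T$.

For the lower bound, note that some action of player 1 has expected probability at most $1/2$ at the first stage. Paying $1$ for this action and $0$ for the others shows that $\mathcal R\ge1/2$. This settles the cases $b>n$ and $n=O(1)$, in which $\rho$ is bounded.

Otherwise, give players $3,\dots,N$ no influence on payoffs. Apply Theorem 2 to the average of play over the first $T'=\min\{T,\lfloor cn/\log n\rfloor\}$ stages. This gives
$$\mathcal R\ge\frac c{2\log^2n}\min\big\{\sqrt{T'/b},\sqrt n/b\big\}.$$
If $T'<T$, then $\sqrt{T'/b}$ is at least a constant multiple of $\sqrt n/(b\sqrt{\log n})$, and the result follows. ∎

In particular, for fixed $N$ and $T\ge\sqrt n$, polylogarithmic regret is attainable exactly when $b=\tilde\Omega(\sqrt n)$. Theorem 2 shows in addition that, on its range of horizons, the loss below this threshold cannot be avoided by discarding early stages or by post-processing.

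**Corollary 2.** *Let $b\le\min\{T,\sqrt n\}$ and $T\le cn/\log n$. In two-player zero-sum games, the minimax expected gap of the profile played at stage $T$ is*
$$\tilde\Theta\Big(\min\Big\{\frac1{\sqrt{bT}},\frac{\sqrt n}{bT}\Big\}\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, we use the averaging reduction of [29]. Each player runs Algorithm 1 but plays $t^{-1}\sum_{\tau\le t}\hat X_{i,\tau}$ at stage $t$. If its sensor observes $\bar V_{i,t}$, it recovers $v_i(\hat X_t)=t\bar V_{i,t}-(t-1)\bar V_{i,t-1}$ by linearity. Theorem 1 then applies to the sequence $\hat X_t$, so the profile played at stage $T$ has expected gap $\tilde O(\rho/T)$. In the stated range, $\rho\le2\min\{\sqrt{T/b},\sqrt n/b\}$. ∎

*Remark.* Some restriction on $T$ is necessary in Theorem 2. If both players run through their pure actions in the first $n$ stages, each sensor learns the payoff matrix. It can then describe an $\varepsilon$-optimal strategy with $O(n\log(1/\varepsilon))$ bits. Corollary 1 needs no such restriction, because $\mathrm{Reg}(T)$ measures performance at every stage up to $T$.

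It remains to prove the claim used in Theorem 2.

*Proof of Claim 1.* The first bound fails with probability at most $2d^2e^{-\beta^2/2}\le2n^{-6}$.

The variable $|Pe_1|^2$ has law $\mathrm{Beta}(r/2,(d-r)/2)$, with mean $\alpha$ and variance at most $2\alpha^2/r$. By Chebyshev's inequality, the second bound fails with probability at most $8/r$.

By rotation invariance, the component of $z^*$ orthogonal to $e_1$ has a uniformly distributed direction. The inner product of this direction with a row of $F$ is sub-Gaussian with variance proxy $1$. The component along $e_1$ contributes at most $1$ to each entry of $Fz^*$. The third bound thus fails with probability at most $2de^{-(\beta-1)^2/2}\le2/n$.

Finally, rotation invariance and the formula for the mean of an inverse Wishart matrix give
$$\mathbb E|(G^+)^\top e_1|^2=\frac1d\,\mathbb E\operatorname{tr}(GG^\top)^{-1}=\frac{d-r}{d(r-1)}\le\frac2r.$$
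The fourth bound therefore fails with probability at most $1/50$. Since $n\ge r\ge1000$, these probabilities add up to less than $1/4$. ∎

## 5. Concluding remarks

Once the quantizer may be designed, the cost of limited feedback follows one law for the class of finite games. About $\sqrt n$ bits per stage preserve the regret of exact feedback up to logarithms, and over long horizons the regret with fewer bits is inversely proportional to the bit rate. The abrupt failure that [1] exhibits for a fixed grid is thus not forced by any bandwidth constraint.

Three questions remain open. Our sensors accumulate past payoffs, and we do not know whether sensors that see only the current payoff vector can attain the same regret. For $b>\sqrt n$, the optimal Nash gap of an arbitrary output is not determined here, since coupled methods with exact feedback reach $\tilde O(T^{-3/2})$ [22]. Lastly, we have not optimized the logarithmic factors or the dependence on the number of players.
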